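\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red]{hyperref}

\newcommand{\M}[1]{\mathcal{M}_{#1}}
\newcommand{\C}[1]{\mathbb{C}^{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qo}{\mathcal{Q}^{(1)}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\denv}{d_{\mathrm{env}}}
\newcommand{\iden}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\title{Generic positivity of coherent information and quantum capacity\\ beyond small environments}
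\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Singh and Datta showed that a quantum channel defined by a Haar random isometry almost surely has positive coherent information if its environment is smaller than its output, and asked what happens otherwise. We show that the answer depends on the input dimension $d$. Let $d,\dout\geq2$ and $k=\denv-\dout$. The coherent information of one copy of the channel is positive almost surely whenever $2d\geq\min\{(\dout+1)(k+1)+4,\ \dout(k+2)+2\}$, which is automatic for $k<0$. For $k\geq0$, this condition on $d$ is optimal up to a universal constant factor, and it is exactly optimal if the input or the output is a qubit. For $k=0$ we also settle the question for the quantum capacity: it is positive almost surely if and only if $d\geq3$, and then $\dout-1$ copies suffice to detect it. In particular, if $k=0$ and $3\leq d\leq\dout/2+1$, then with positive probability the channel has zero coherent information but positive quantum capacity.
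\end{abstract}

\tableofcontents

\section{Introduction}

A quantum channel $\Phi$ embeds its input isometrically into the product of an output space and an environment, and then discards the environment. Discarding the output instead gives a complementary channel $\Phi_c$. The best rate at which many uses of $\Phi$ carry quantum information reliably is its \emph{quantum capacity}. By the theorem of Lloyd, Shor and Devetak \cite{Lloyd,Shor,Devetak}, it is determined by a comparison of the two sides:
\begin{equation}\label{eq:Q}
\Q(\Phi)=\sup_{n\geq1}\frac{\Qo(\Phi^{\otimes n})}{n},\qquad
\Qo(\Phi):=\max_\rho\big(S[\Phi(\rho)]-S[\Phi_c(\rho)]\big).
\end{equation}
Here $S$ is the von Neumann entropy, and $\Qo(\Phi)\geq0$ is the \emph{coherent information} of $\Phi$.

It is hard to tell from this formula whether $\Q(\Phi)$ vanishes. A channel can have $\Qo(\Phi)=0$ and $\Q(\Phi)>0$ \cite{DSS}, and no fixed number of copies detects every channel of positive capacity \cite{Unbounded}. Anti-degradable channels, whose environment can simulate the output, have zero capacity, and so do PPT channels. Zhu and Wang have recently found a zero capacity channel outside both classes \cite{ZhuWang}.

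A useful way to prove positivity is to perturb a pure input and compare the terms of order $\epsilon\log(1/\epsilon)$ in the two entropies. Such terms were used by Leung and Watrous \cite{LW}, and were made into a general method by Siddhu \cite{Siddhu} and by Singh and Datta \cite{SDdetect}. Variants of the method appear in \cite{LLSSS,WMF}.

Singh and Datta \cite{SD} applied the method to the channel defined by a Haar random isometry $\C{d}\to\C{\dout}\otimes\C{\denv}$. They proved that $\Qo(\Phi)>0$ almost surely if $\denv<\dout$, and later gave an analogue for one-way distillation of random states \cite{SDstates}. The first open problem in \cite{SD} asks about the coherent information and the quantum capacity when $\denv\geq\dout$. Positivity is known for several structured families in this regime \cite{SDdetect}. For instance, discrete convolution channels, which have $d=\dout=\denv$, have positive coherent information for almost every pure state of the environment \cite{XKZF}. For Haar random channels, however, we know of no earlier almost sure statement beyond the condition $\denv<\dout$. In this paper we show that a large input compensates for a large environment, and we determine the order of the input dimension that this requires for one copy of the channel.

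\subsection{Summary of main results}

Assume $d,\dout\geq2$ and put $k=\denv-\dout$. We first prove that $\Qo(\Phi)>0$ almost surely whenever
\begin{equation}\label{eq:cond}
2d\ \geq\ \min\big\{(\dout+1)(k+1)+4,\ \ \dout(k+2)+2\big\}
\end{equation}
(Theorem~\ref{thm:one}). The case $k<0$, where this holds for every $d$, is the theorem of \cite{SD}. Condition \eqref{eq:cond} also allows environments that are arbitrarily large compared with the output.

Several copies can do more. If $k\geq0$ and $3(d-3)\geq2\dout k$, then $\dout-1$ copies of the channel almost surely have positive coherent information (Theorem~\ref{thm:many}). Thus, when the output and the environment have the same dimension, however large, a three-dimensional input is enough for both the channel and its complement to have positive capacity almost surely. A two-dimensional input is not enough.

We then prove converse statements (Theorem~\ref{thm:converse}). For all $k\geq0$, the coherent information vanishes with positive probability if $d$ is at most a small universal constant times $\dout(k+1)$. Hence \eqref{eq:cond} has the correct order. If the input or the output is a qubit, \eqref{eq:cond} is necessary as well as sufficient, both for $\Qo$ and for $\Q$. For $k=0$, our bounds decide almost sure positivity of $\Qo$ for all but at most one value of $d$. They also give a set of positive measure on which $\Qo=0<\Q$ whenever $k=0$ and $3\leq d\leq\dout/2+1$.

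All these results concern positivity and give no bound on the rate. Apart from the qubit cases, the converse statements concern one copy of the channel.

\subsection{Outline}
Section~\ref{sec:prereq} describes channels in terms of spaces of matrices. The results and the ideas behind them are in Section~\ref{sec:main}, and open questions are in Section~\ref{sec:end}. Appendices~\ref{app:tools} and~\ref{app:channels} collect the tools. Appendix~\ref{app:positive} proves the positivity theorems and Appendix~\ref{app:converse} proves the converse.

\section{Prerequisites}\label{sec:prereq}

We write $\M{m\times n}$ for the complex $m\times n$ matrices and $\M{n}=\M{n\times n}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, $\|\cdot\|_2$ is the Hilbert--Schmidt norm, and $s_1(A)\geq s_2(A)\geq\cdots$ are the singular values of $A$. The orthogonal projections onto $\ker A^\dagger$ and $\ker A$ are $K_A$ and $K^c_A$, respectively. Since only signs matter, we use natural logarithms, and we put $S(X)=-\Tr X\ln X$ for every $X\geq0$. Throughout the paper,
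\[
d\geq2,\qquad \dout\geq2,\qquad d\leq\dout\denv,\qquad k:=\denv-\dout .
\]

Identify $\C{\dout}\otimes\C{\denv}$ with $\M{\dout\times\denv}$, and let $T:\C{d}\to\M{\dout\times\denv}$ be linear. Its norm is $\|T\|=\max_{\|x\|=1}\|T(x)\|_2$. For $\rho=\sum_ix_ix_i^\dagger\geq0$, define
\[
\mathcal B_T(\rho)=\sum_iT(x_i)T(x_i)^\dagger,\qquad
\mathcal E_T(\rho)=\sum_iT(x_i)^\dagger T(x_i),\qquad
I_T(\rho)=S[\mathcal B_T(\rho)]-S[\mathcal E_T(\rho)].
\]
The first two matrices are the marginals of $T\rho T^\dagger$, the second one transposed. The function $I_T(\rho)$ is jointly continuous, is homogeneous of degree one in $\rho$, and vanishes when $\rho$ has rank one.

An injective $T$ defines a channel $\Phi_T:\M{d}\to\M{\dout}$ with Stinespring isometry $T(T^\dagger T)^{-1/2}$. By homogeneity,
\begin{equation}\label{eq:IT}
\Qo(\Phi_T)>0\iff I_T(\rho)>0\ \text{ for some state }\rho .
\end{equation}
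Moreover, $\Phi_T^{\otimes n}=\Phi_{T^{\otimes n}}$, where $T^{\otimes n}(x_1\otimes\cdots\otimes x_n)$ is the Kronecker product $T(x_1)\otimes\cdots\otimes T(x_n)$. Transposing all the matrices $T(x)$ exchanges the channel and its complement. We write $\Q_c(\Phi)=\Q(\Phi_c)$ and $\Qo_c(\Phi)=\Qo(\Phi_c)$.

As in \cite{SD}, the notation $\Phi\sim\mu_{\denv}$ means that the Stinespring isometry of $\Phi$ is Haar distributed.

\begin{remark}\label{rem:leb}
If $T$ has independent standard complex Gaussian entries, then the law of $T(T^\dagger T)^{-1/2}$ is unitarily invariant, so $\Phi_T\sim\mu_{\denv}$. Hence a property holds almost surely under $\mu_{\denv}$ if and only if it holds for Lebesgue almost every $T$.
\end{remark}

\section{Main results}\label{sec:main}

We start from the known perturbative criterion, written in terms of matrices.

\begin{theorem}[\cite{Siddhu,SDdetect}; see {\cite[Theorem 3.1]{SD}}]\label{thm:log}
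Let $T$ be injective. If its range contains matrices $A\neq0$ and $B$ with $\|K_AB\|_2>\|BK^c_A\|_2$, then $\Qo(\Phi_T)>0$.
\end{theorem}

The following special case does not involve the inner products.

\begin{definition}
A pair $(A,B)$ of matrices of the same size is a \emph{witness} if $\ker A\subseteq\ker B$ and $\range B\not\subseteq\range A$. Equivalently,
\[
\rank\begin{pmatrix}A\\B\end{pmatrix}=\rank A<\rank\begin{pmatrix}A&B\end{pmatrix}.
\]
\end{definition}

A witness remains one if both matrices are padded with zero columns, or are multiplied on the same side by the same invertible matrix.

\begin{corollary}\label{cor:witness}
Fix $n\geq1$. Suppose that the range of $T^{\otimes n}$ contains a witness for all $T$ in some non-empty open set. Then $\Qo(\Phi^{\otimes n})>0$ almost surely for $\Phi\sim\mu_{\denv}$.
\end{corollary}

\begin{proof}
Witnesses are defined by rank conditions, so by Lemma~\ref{lem:chevalley} the range of $T^{\otimes n}$ contains one for almost every $T$. A witness has $A\neq0$ and $BK_A^c=0\neq K_AB$, so Theorem~\ref{thm:log} applies.
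\end{proof}

If $k<0$, a typical matrix in the range of $T$ has trivial kernel, and a typical pair is a witness. This is the situation of \cite{SD}. If $k\geq0$, a typical matrix has $K_A=0$, so the inputs have to be chosen according to the channel. We look for two inputs that together reach only $\dout-1$ dimensions of the environment. They exist when $d$ is large enough, which gives the first term in \eqref{eq:cond}. The second term comes from a pair for which $BK_A^c$ is allowed one non-zero row.

\begin{theorem}\label{thm:one}
Let $\Phi:\M{d}\to\M{\dout}$ be distributed according to $\mu_{\denv}$. If
\[
2d\geq\min\big\{(\dout+1)(k+1)+4,\ \dout(k+2)+2\big\},
\]
then $\Q(\Phi)\geq\Qo(\Phi)>0$ almost surely.
\end{theorem}

If $\denv\geq2$, exchanging $\dout$ and $\denv$ gives the corresponding statement for the complement. Since $\dout(k+2)\leq\dout\denv$, both $\Qo(\Phi)$ and $\Qo_c(\Phi)$ are then almost surely positive as soon as $d\geq\frac12\dout\denv+1$.

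Now suppose that $k=0$. For large $\dout$, Theorem~\ref{thm:one} needs an input of dimension about $\dout/2$. Tensor powers can supply the missing dimensions. The matrices $T(x)^{\otimes n}$ preserve the antisymmetric subspace, which for $n=\dout-1$ again has dimension $\dout$. On this subspace they act through the cofactors of $T(x)$, and these span a large space of polynomials even when $d=3$. We show that a linear combination of such matrices can be singular on the antisymmetric subspace while being invertible on its orthogonal complement. The search for a witness then takes place in a single $\dout\times\dout$ block, where there is enough freedom to find one.

\begin{theorem}\label{thm:many}
Let $\Phi:\M{d}\to\M{\dout}$ be distributed according to $\mu_{\denv}$. If $k\geq0$ and $3(d-3)\geq2\dout k$, then almost surely
\[
\Q(\Phi)\geq\frac{\Qo\big(\Phi^{\otimes(\dout-1)}\big)}{\dout-1}>0 .
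\]
\end{theorem}

For $k\in\{0,1,2\}$ and large $\dout$, this hypothesis is weaker than \eqref{eq:cond}. For example, a random channel $\M{d}\to\M{d}$ with $d+1$ Kraus operators almost surely has positive capacity if $d\geq9$.

Could a different choice of input states improve Theorem~\ref{thm:one} substantially? The next theorem shows that it could not. In cases (a) and (b), we suppress some rows of the matrices $T(x)$ by a small parameter. The coherent information is then negative away from the pure states, and a uniform version of Theorem~\ref{thm:log} controls it near them. This produces an open set of isometries with $\Qo=0$.

\begin{theorem}\label{thm:converse}
There is a universal constant $c>0$ such that $\Phi\sim\mu_{\denv}$ has $\Qo(\Phi)=0$ with positive probability in each of the following cases:
\begin{itemize}
\item[(a)] $k\geq1$ and $d\leq c\,\dout k$;
\item[(b)] $k=0$ and $2d\leq\dout+2$;
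\item[(c)] $\min\{d,\dout\}=2$ and $\denv\geq\max\{d,\dout\}$.
\end{itemize}
In case (c), $\Phi$ is anti-degradable, and so has $\Q(\Phi)=0$, with positive probability.
\end{theorem}

Thus, for every $k\geq0$, almost sure positivity of $\Qo$ holds if $d>\dout(k+1)$ and fails if $d\leq\frac12\min\{c,1\}\,\dout(k+1)$. In two special cases the three theorems combine to give more precise answers.

\begin{corollary}\label{cor:balanced}
Let $\denv=\dout$ and $\Phi\sim\mu_{\denv}$.
\begin{itemize}
\item $\Q(\Phi)>0$ almost surely if and only if $d\geq3$. The same holds for $\Q_c(\Phi)$.
\item $\Qo(\Phi)>0$ almost surely if $d\geq\lfloor\dout/2\rfloor+3$, but not if $d\leq\lfloor\dout/2\rfloor+1$.
\item If $3\leq d\leq\dout/2+1$, then $\Qo(\Phi)=0<\Q(\Phi)$ with positive probability.
\end{itemize}
\end{corollary}

\begin{corollary}\label{cor:qubit}
Let $\min\{d,\dout\}=2$ and $\Phi\sim\mu_{\denv}$. Then each of $\Qo(\Phi)$ and $\Q(\Phi)$ is almost surely positive if and only if $\denv<\max\{d,\dout\}$.
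\end{corollary}

\section{Conclusion}\label{sec:end}

When the environment is at least as large as the output, the input dimension needed for almost surely positive coherent information is of order $\dout(\denv-\dout+1)$. For the quantum capacity it can be far smaller: it equals three whenever $\denv=\dout\geq2$. The following questions remain open.
\begin{itemize}
\item What is the exact threshold for one copy? For $k=0$, only $d=\lfloor\dout/2\rfloor+2$ with $\dout\geq3$ is undecided.
\item What is the threshold for the quantum capacity when $k\geq1$ and $\dout\geq3$? Is it bounded in $\dout$ for fixed $k$?
\item For $d=3$ and $k=0$, must the number of copies in Theorem~\ref{thm:many} grow with $\dout$?
\end{itemize}

\appendix

\section{Background on genericity and Gaussian matrices}\label{app:tools}

We use two standard facts about generic properties. Arguments of this kind were applied to zero-error capacities in \cite{CCH}.

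\begin{lemma}\label{lem:chevalley}
Consider finitely many matrices whose entries are polynomials in $(z,w)\in\C{N}\times\C{N'}$, and a condition on their ranks. Let $\mathcal W$ be the set of $z$ for which some $w$ satisfies the condition. If $\mathcal W$ has non-empty interior, then it contains a non-empty Zariski open set. In particular, its complement is Lebesgue null.
\end{lemma}

\begin{proof}
Rank conditions define a constructible set, and projections of constructible sets are constructible by Chevalley's theorem \cite[Theorem 3.16]{Harris}. A constructible subset of $\C{N}$ either lies in a proper algebraic subset or contains the complement of one.
\end{proof}

\begin{lemma}\label{lem:count}
A smooth family of linear subspaces of $\C{N}$ of codimension $r$, indexed by a compact complex manifold of dimension less than $r$, has a Lebesgue null union.
\end{lemma}

\begin{proof}
The union is a smooth image of a vector bundle whose total space has real dimension less than $2N$.
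\end{proof}

A \emph{Ginibre} matrix has independent standard complex Gaussian entries. The following facts are needed only for Theorem~\ref{thm:converse}(a). See \cite[Chapters 5 and 6]{AS}, and \cite[Section 7]{HT} for the smallest singular value.
\begin{itemize}
\item[(G1)] Let $h$ be a $1$-Lipschitz function of a standard complex Gaussian vector, and let $m$ be its mean or its median. For $t>0$, each of the events $h\geq m+t$ and $h\leq m-t$ has probability at most $\exp(-t^2)$. In particular, the variance of $h$ is at most $2$.
\item[(G2)] A Ginibre matrix with at most $n$ rows and at most $n$ columns has expected operator norm at most $C\sqrt n$, with $C$ universal. For every $\delta\in(0,1)$ there are $c_\delta,n_\delta>0$ such that an $i\times n$ Ginibre matrix with $n\geq n_\delta$ and $i\leq(1-\delta)n$ has $s_i\geq c_\delta\sqrt n$ with probability at least $0.99$.
\item[(G3)] For $0<\eta\leq1$, every subset of the unit ball of $\C{n}$ contains an $\eta$-net of itself with at most $(3/\eta)^{2n}$ points.
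\end{itemize}

\section{Perturbing channels and input states}\label{app:channels}

From now on we abbreviate $b=\dout$ and $e=\denv=b+k$.

The first lemma gives a condition under which inputs that reach only part of the environment survive a perturbation of the channel. It is a version of the tangent space argument for subrepresentations of general quiver representations \cite{Schofield}.

\begin{lemma}\label{lem:persist}
Let $e=r+m$, let $T_0:\C{d}\to\M{p\times e}$ be linear, and let $J(x)\in\M{p\times m}$ consist of the last $m$ columns of $T_0(x)$. For $1\leq i\leq q$, let $X_i\subseteq\C{d}$ and $\mathcal C_i\subseteq J(X_i)$ be subspaces, and let $x_i\in X_i$ satisfy $T_0(x_i)=(M_i\,|\,0)$ with $M_i\in\M{p\times r}$. Suppose that
\begin{equation}\label{eq:onto}
\M{r\times m}\longrightarrow\bigoplus_{i=1}^q\M{p\times m}/\mathcal C_i,\qquad Z\longmapsto(M_iZ+\mathcal C_i)_i
\end{equation}
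is onto. Then for every $T$ near $T_0$ there are $x_i'\in X_i$ and an invertible $g\in\M{e}$ such that $T(x_i')g=(M_i'\,|\,0)$ for all $i$. Moreover, $x_i'\to x_i$ and $M_i'\to M_i$ as $T\to T_0$.
\end{lemma}

\begin{proof}
Take $g=\left(\begin{smallmatrix}\iden&Z\\0&\iden\end{smallmatrix}\right)$. We must solve $T(x_i')\left(\begin{smallmatrix}Z\\ \iden\end{smallmatrix}\right)=0$ for all $i$. At $T=T_0$, $x_i'=x_i$, $Z=0$, the derivative of the left hand sides in the unknowns is $(\dot x_1,\dots,\dot x_q,\dot Z)\mapsto(J(\dot x_i)+M_i\dot Z)_i$. It is onto by \eqref{eq:onto}, so the implicit function theorem applies.
\end{proof}

\begin{remark}\label{rem:T0}
Given any $M_1,\dots,M_q$ and a subspace $\mathcal C\subseteq\M{p\times m}$ with $\dim\mathcal C\leq d-q$, there is a map $T_0$ as above with $X_i=\C{d}$ and $\mathcal C_i=\mathcal C$. It sends $q$ basis vectors to the $(M_i\,|\,0)$ and the others to a spanning set of $(0\,|\,\mathcal C)$. In this case only \eqref{eq:onto} has to be checked.
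\end{remark}

The second lemma refines the expansion behind Theorem~\ref{thm:log}. Its error term is uniform, even near inputs at which the output rank changes.

\begin{lemma}\label{lem:entropy}
Let $\|T\|\leq1$, let $x$ be a unit vector, let $\sigma$ be a state, and put $A=T(x)$. Let $P_\tau$ and $P^c_\tau$ be the spectral projections of $AA^\dagger$ and $A^\dagger A$ for the interval $[0,\tau]$, and put
\[
\Delta(\tau)=\Tr P_\tau\mathcal B_T(\sigma)-\Tr P^c_\tau\mathcal E_T(\sigma)\in[-1,1].
\]
Then, for all $s>0$,
\begin{equation}\label{eq:entropy}
\left|\frac{I_T(xx^\dagger+s\sigma)}{s}-\int_0^1\frac{\Delta(\tau)}{\tau+s}\,d\tau\right|\leq b+e .
\end{equation}
\end{lemma}

\begin{proof}
We claim that all positive semi-definite $X,Y\in\M{n}$ with $\Tr Y\leq1$ satisfy
\begin{equation}\label{eq:XY}
-s\leq S(X+sY)-S(X)+s\Tr Y\ln(X+s\iden)\leq ns .
\end{equation}
By continuity we may assume $X>0$. For $0\leq t\leq s$, operator monotonicity of the logarithm gives
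\[
\frac{d}{dt}S(X+tY)=-\Tr Y\ln(X+tY)-\Tr Y\geq-\Tr Y\ln(X+s\iden)-1 ,
\]
and integration gives the lower bound. Klein's inequality gives $S(X+sY)\leq-\Tr(X+sY)\ln(X+s\iden)+ns$. Together with $-\Tr X\ln(X+s\iden)\leq S(X)$, this is the upper bound.

Apply \eqref{eq:XY} to $(AA^\dagger,\mathcal B_T(\sigma))$ and to $(A^\dagger A,\mathcal E_T(\sigma))$, and subtract. We have $S(AA^\dagger)=S(A^\dagger A)$ and $\Tr\mathcal B_T(\sigma)=\Tr\mathcal E_T(\sigma)$. The lemma follows on inserting $-\ln(\lambda+s)=-\ln(1+s)+\int_\lambda^1d\tau/(\tau+s)$ for each eigenvalue $\lambda\in[0,1]$.
\end{proof}

Every mixed state with largest eigenvalue $\lambda$ is a positive multiple of $xx^\dagger+s\sigma$, where $x$ is a unit vector, $\sigma$ is a state with $\sigma x=0$, and $s=\lambda^{-1}-1>0$. We will use Lemma~\ref{lem:entropy} in this form.

\section{Proofs of the positivity theorems}\label{app:positive}

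\subsection{One copy}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
If $k<0$, the pairs with $\rank A=e<\rank(A\,|\,B)$ form a non-empty open set of witnesses, and Corollary~\ref{cor:witness} applies. So let $k\geq0$, and put $r=b-1$ and $m=k+1$.

\smallskip
\noindent\emph{Case 1: $2(d-2)\geq(b+1)m$.}
Identify $\M{n\times m}$ with the space $\mathcal P_n$ of polynomials in $z$ of degree less than $n$ with coefficients in $\C{m}$. Let $M_1,M_2\in\M{b\times(b-1)}$ act by $M_1Z=Z$ and $M_2Z=zZ$. The map $(P,P')\mapsto zP-P'$ sends $\mathcal P_b\oplus\mathcal P_b$ onto $\mathcal P_{b+1}$, and its kernel is $\{(M_1Z,M_2Z):Z\in\mathcal P_{b-1}\}$. Hence \eqref{eq:onto} is onto for $\mathcal C_1=\mathcal C_2=\mathcal C\subseteq\mathcal P_b$ provided that
\[
\mathcal C+z\mathcal C=\mathcal P_{b+1}.
\]
For $m=1$, this holds for the span of $z^{b-1}$ and the even powers of degree less than $b$, which has dimension $\lceil(b+1)/2\rceil$. For $m=2$ and even $b$, let $f_1,f_2$ be a basis of $\C{2}$. Then it holds for the span of the $b+1$ elements
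\[
z^{2i}f_1,\quad z^{2i+1}f_2\quad(0\leq i<b/2),\qquad z^{b-1}f_1+f_2 .
\]
Taking direct sums gives, for every $b$ and $m$, a suitable $\mathcal C$ of dimension $\lceil(b+1)m/2\rceil\leq d-2$.

We have $\rank M_1=b-1$ and $\rank(M_1\,|\,M_2)=b$. These ranks are maximal, so every pair near $(M_1,M_2)$ is a witness. By Lemma~\ref{lem:persist} and Remark~\ref{rem:T0}, the range of $T$ contains a witness for a non-empty open set of maps $T$. Corollary~\ref{cor:witness} finishes this case.

\smallskip
\noindent\emph{Case 2: $2d\geq b(k+2)+2$.}
With $\nu=(b-1)m$, the hypothesis reads $2d\geq\nu+e+3$. It implies $d>e$, because $b(k+2)\geq2e$. Write $T=\left(\begin{smallmatrix}F\\R\end{smallmatrix}\right)$, where $R(x)$ is the last row of $T(x)$. We claim that for almost every $T$ there are $x,y$ with
\begin{equation}\label{eq:case2}
R(x)=0\neq R(y),\qquad \rank F(x)=\rank\begin{pmatrix}F(x)\\F(y)\end{pmatrix}=b-1 .
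\end{equation}
By Fubini's theorem and Lemma~\ref{lem:chevalley}, it is enough to fix a map $R$ of rank $e$ and find a non-empty open set of suitable maps $F$.

We apply Lemma~\ref{lem:persist} to $F$, with $X_1=\ker R$, $X_2=\C{d}$, $M_1=\iden_{b-1}$ and $M_2=\diag(1,\dots,b-1)$. Put $j=\max\{0,\nu-d+2\}$, so that $j\leq d-e-1$ and $\nu-j\leq d-2$. If $j>0$, then $j\leq d-2=\nu-j$. In that case also $b\geq3$, since $b=2$ would give $\nu=e-1\leq d-2$. List the matrix units $E_1,\dots,E_\nu$ of $\M{(b-1)\times m}$ column by column, and set
\[
\mathcal C_1=\spn\{E_{2i-1}+E_{2i}:1\leq i\leq j\},\qquad
\mathcal C_2=\mathcal C_1+\spn\{E_i:i>2j\}.
\]
The two units in each pair lie in different rows. Hence $M_2\mathcal C_1+\mathcal C_2$ is the whole space, and \eqref{eq:onto} is onto.

To define the base point $F_0$, choose a basis $x_1,x_2,z_1,\dots,z_{d-2}$ of $\C{d}$ such that $x_1,z_1,\dots,z_{d-e-1}$ span $\ker R$. Put $F_0(x_i)=(M_i\,|\,0)$ and $F_0(z_i)=(0\,|\,Y_i)$, where $Y_1,\dots,Y_j$ span $\mathcal C_1$ and $Y_1,\dots,Y_{d-2}$ span $\mathcal C_2$. Since $R(x_2)\neq0$, the lemma gives \eqref{eq:case2} for all $F$ near $F_0$. This proves the claim.

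Given \eqref{eq:case2}, let $A=T(x)$ and $B=T(y)$. Then $K_A$ projects onto the last coordinate and $F(y)K_A^c=0$. Therefore
\[
\|K_AB\|_2^2-\|BK_A^c\|_2^2=\|R(y)(\iden-K_A^c)\|^2 ,
\]
which is positive exactly when $R(y)A^\dagger\neq0$. For invertible $g\in\M{e}$, the map $Tg:z\mapsto T(z)g$ satisfies \eqref{eq:case2} with the same $x,y$, and the last condition becomes $R(y)gg^\dagger A^\dagger\neq0$. This holds for almost every $g$, because $R(y)\neq0$, $A\neq0$, and the matrices $gg^\dagger$ span $\M{e}$. By Theorem~\ref{thm:log}, $\Qo(\Phi_{Tg})>0$ for almost every pair $(T,g)$. Fix an invertible $g$ for which this holds for almost every $T$. Since $T\mapsto Tg$ is a linear bijection, the theorem follows.
\end{proof}

\subsection{Several copies}

\begin{lemma}\label{lem:triples}
Let $b\geq3$ and $n=b-1$. There is a non-empty Zariski open set of triples $(M_0,M_1,M_2)\in\M{b}^3$ for which $(\spn\{M_0,M_1,M_2\})^{\otimes n}$ contains a witness.
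\end{lemma}

\begin{proof}
Let $H=\diag(1,\dots,b)$. Let $N$ have zero diagonal, $N_{12}=2$, $N_{21}=1/2$, and all other entries equal to $1$. By Lemma~\ref{lem:chevalley}, it suffices to treat all triples near $(\iden,H,N)$. After multiplying on the left by $M_0^{-1}$, we may assume $M_0=\iden$.

Put $T(x)=x_0\iden+x_1M_1+x_2M_2$. For a linear functional $\phi$ on the homogeneous polynomials of degree $n$ in $x_0,x_1,x_2$, let $A_\phi$ be the matrix obtained by applying $\phi$ to every entry of $T(x)^{\otimes n}$. It belongs to $(\spn\{\iden,M_1,M_2\})^{\otimes n}$ and commutes with all permutations of the tensor factors. In particular, it commutes with the orthogonal projection onto the antisymmetric subspace $\Lambda\subseteq(\C{b})^{\otimes n}$, which has dimension $b$. Let $\omega\in\Lambda$ be the normalized vector $\ket1\wedge\cdots\wedge\ket n$. In Steps 1 and 2 we take $(M_1,M_2)=(H,N)$ and write $\ell_j=x_0+jx_1$.

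\smallskip
\noindent\emph{Step 1: a simple eigenvalue.}
By unique factorization, a product $\ell_{j_1}\cdots\ell_{j_n}$ is proportional to $\ell_1\cdots\ell_n$ only if $(j_1,\dots,j_n)$ is a permutation of $(1,\dots,n)$. So there is a functional $\phi_0$ that vanishes on all multiples of $x_2$ and on $\ell_1\cdots\ell_n$, but on none of the other products. The matrix $A_{\phi_0}$ is diagonal, and its kernel is spanned by the vectors $\ket{\pi(1)}\otimes\cdots\otimes\ket{\pi(n)}$ with $\pi\in S_n$. Let $P$ be the orthogonal projection onto this kernel.

Let $\phi_1$ extract the coefficient of $x_0^{n-2}x_2^2$. Then $A_{\phi_1}=\sum_{p<q}N^{(p)}N^{(q)}$, where the superscripts label tensor factors. We have $N_{ii}=0$, and $N_{ij}N_{ji}=1$ for $i\neq j$. Therefore $PA_{\phi_1}P$ acts on $\range P$ as the sum of all transpositions of the factors. This space is the regular representation of $S_n$. The eigenvalue $-\binom n2$ occurs exactly on the vectors on which every transposition acts as $-1$. It is thus a simple non-zero eigenvalue of the Hermitian matrix $PA_{\phi_1}P$, with eigenvector $\omega$.

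Put $A(t)=A_{\phi_0+t\phi_1}$, and let $P(t)$ be the total spectral projection for those eigenvalues of $A(t)$ that tend to $0$ with $t$. Since $0$ is a semisimple eigenvalue of $A(0)$, we have $t^{-1}A(t)P(t)\to PA_{\phi_1}P$ \cite[Section II.2.3]{Kato}. Consequently, for small $t\neq0$, $A(t)$ has an algebraically simple eigenvalue $\lambda=-\binom n2t+o(t)$. Its right and left eigenvectors $v$ and $u$ can be chosen to converge to $\omega$ as $t\to0$.

\smallskip
\noindent\emph{Step 2: the linear map $\phi\mapsto(A_\phi\omega,\ \omega^\dagger A_\phi)$ has rank greater than $b$.}
In the standard basis of $\Lambda$, the coordinates of this map are the values of $\phi$ on the $n\times n$ minors of $T(x)$ that omit the last column or the last row. Its rank is the dimension of the span of these minors. By Cramer's rule, this equals the dimension of the span of the entries in the last row and last column of $Y=T(x)^{-1}$, regarded as rational functions of $x$. The Neumann series gives
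\[
Y_{ij}=\frac{\delta_{ij}}{\ell_i}-x_2\frac{N_{ij}}{\ell_i\ell_j}+x_2^2\sum_l\frac{N_{il}N_{lj}}{\ell_i\ell_l\ell_j}+O(x_2^3).
\]
Since $b\geq3$, we obtain
\[
Y_{bb}=\frac1{\ell_b}+O(x_2),\qquad
Y_{jb}=-\frac{x_2}{\ell_j\ell_b}+O(x_2^2)\quad(j<b),\qquad
Y_{1b}-Y_{b1}=\frac{3x_2^2}{2\ell_1\ell_2\ell_b}+O(x_2^3).
\]
The functions $1/\ell_j$ are linearly independent. Comparing the orders $0$, $1$ and $2$ in $x_2$ in turn shows that the $b+1$ displayed functions are linearly independent too.

\smallskip
\noindent\emph{Step 3: the witness.}
Fix $t\neq0$ so small that $\omega^\dagger v\neq0$ and that
\begin{equation}\label{eq:rankmap}
\phi\longmapsto(A_\phi v,\ u^\dagger A_\phi)
\end{equation}
has rank greater than $b$. Now let $(M_1,M_2)$ vary near $(H,N)$, keeping $\phi_0$, $\phi_1$ and $t$ fixed. The eigenvalue $\lambda$ stays simple and its eigenvectors vary continuously, so both properties persist.

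The matrix $A=A(t)-\lambda\iden^{\otimes n}$ lies in $(\spn\{\iden,M_1,M_2\})^{\otimes n}$. Its kernel is $\mathbb Cv$ and its range is $u^\perp$. It commutes with the projection onto $\Lambda$, so $v$ lies in $\Lambda$ or in $\Lambda^\perp$. As $\omega^\dagger v\neq0$, we have $v\in\Lambda$. Thus $\phi\mapsto A_\phi v$ takes values in $\Lambda$ and has rank at most $b$. Comparison with \eqref{eq:rankmap} gives a matrix $B=A_\phi$ with $Bv=0$ and $u^\dagger B\neq0$. The pair $(A,B)$ is a witness.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
If $b=2$, the hypothesis gives $d\geq k+3$, and Theorem~\ref{thm:one} applies. Let $b\geq3$. If $k=0$, apply Lemma~\ref{lem:triples} to the values of $T$ on three basis vectors, and use Corollary~\ref{cor:witness}.

Let $k\geq1$ and $j=\lfloor bk/3\rfloor$. List the entries of $Z\in\M{b\times k}$ column by column, and let $\Theta(Z)\in\C{j}$ consist of the sums over the first $j$ disjoint triples of consecutive entries. Consider the map
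\[
\M{b\times k}\to\C{3j},\qquad Z\mapsto\big(\Theta(M_0Z),\Theta(M_1Z),\Theta(M_2Z)\big).
\]
The entries of each triple lie in three different rows. So for $(M_0,M_1,M_2)=(\iden,H,H^2)$ this map consists of $j$ invertible $3\times3$ Vandermonde blocks, and it is onto. It is therefore onto for a non-empty Zariski open set of triples. Choose such a triple that also lies in the set of Lemma~\ref{lem:triples}.

The subspace $\mathcal C=\ker\Theta$ has dimension $bk-j=\lceil2bk/3\rceil\leq d-3$, and \eqref{eq:onto} is onto with $r=b$, $m=k$ and $\mathcal C_i=\mathcal C$. By Lemma~\ref{lem:persist} and Remark~\ref{rem:T0}, for a non-empty open set of maps $T$ the range of $T$ contains three matrices $(M_i'\,|\,0)g^{-1}$, where $(M_0',M_1',M_2')$ still lies in the set of Lemma~\ref{lem:triples}. Padding the resulting witness with zero columns and multiplying by $(g^{-1})^{\otimes(b-1)}$ gives a witness in the range of $T^{\otimes(b-1)}$. Corollary~\ref{cor:witness} completes the proof.
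\end{proof}

\section{Proof of the converse}\label{app:converse}

\subsection{Environment larger than the output}

We first give a deterministic condition that yields an open set of channels with zero coherent information.

\begin{lemma}\label{lem:stable}
Let $k\geq1$ and $T=\left(\begin{smallmatrix}F\\G\end{smallmatrix}\right)$, where $F(x)$ consists of the first $p$ rows of $T(x)$. Suppose that $I_F$ is convex. Suppose also that, for all orthonormal $x,y\in\C{d}$ and every orthogonal projection $L$ of rank $k$ with $T(x)L=0$,
\begin{equation}\label{eq:strict}
\|F(y)L\|_2>\|K_{F(x)}F(y)\|_2 .
\end{equation}
Then $\Qo(\Phi)=0$ with positive probability under $\mu_e$.
\end{lemma}

\begin{proof}
Such an $L$ exists for every $x$, so \eqref{eq:strict} implies that $F$ is injective. Rescale so that $\|T\|<1$, and put $D_\epsilon=\iden_p\oplus\epsilon\iden_{b-p}$. We claim that there is an $s_0>0$ such that, for all $(T',\epsilon)$ in a neighbourhood of $(T,0)$,
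\begin{equation}\label{eq:nearpure}
I_{D_\epsilon T'}(xx^\dagger+s\sigma)<0
\end{equation}
whenever $0<s\leq s_0$, $x$ is a unit vector, and $\sigma$ is a state with $\sigma x=0$.

Otherwise there are counterexamples $(T_n,\epsilon_n,s_n,x_n,\sigma_n)$ converging to some $(T,0,0,x,\sigma)$ with $\sigma x=0$. Choose projections $L_n$ of rank $k$ with $T_n(x_n)L_n=0$. After passing to a subsequence, $L_n\to L$, and $T(x)L=0$. Fix $\tau_0>0$ below the smallest non-zero eigenvalue of $F(x)F(x)^\dagger$. Apply Lemma~\ref{lem:entropy} to $D_{\epsilon_n}T_n$, $x_n$ and $\sigma_n$. For $\tau\leq\tau_0$ we have $P_\tau\leq P_{\tau_0}$ and $P^c_\tau\geq L_n$. Also $P_{\tau_0}\to K_{F(x)}\oplus\iden_{b-p}$ as $n\to\infty$. Hence
\[
\limsup_{n\to\infty}\ \sup_{\tau\leq\tau_0}\Delta(\tau)\leq\Tr K_{F(x)}\mathcal B_F(\sigma)-\Tr L\,\mathcal E_F(\sigma)<0 .
\]
The last inequality is \eqref{eq:strict}, squared and averaged over the eigenvectors of $\sigma$. Since $s_n\to0$, the integral in \eqref{eq:entropy} tends to $-\infty$. So \eqref{eq:nearpure} holds for large $n$, a contradiction. This proves the claim.

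The function $I_F=I_{D_0T}$ is convex and vanishes on pure states, so $I_F\leq0$. Every mixed state is a convex combination of states that gives positive weight to a state covered by \eqref{eq:nearpure}. Thus $I_F<0$ on all mixed states. The states with largest eigenvalue at most $1/(1+s_0)$ form a compact set, so $I_{D_\epsilon T'}<0$ on this set for all $(T',\epsilon)$ near $(T,0)$. Together with \eqref{eq:nearpure}, this gives $I_{D_\epsilon T'}\leq0$ on all states. For a fixed small $\epsilon>0$, the maps $D_\epsilon T'$ fill a non-empty open set. Now use \eqref{eq:IT} and Remark~\ref{rem:leb}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(a)]
We construct at random a map satisfying Lemma~\ref{lem:stable}. Below, $C,c_1,c_2,\dots$ are positive universal constants, and $C$ may change from line to line. A universal integer $f_0\geq4$ is fixed in Step 2, and $c\leq1$ is chosen last. Since $2\leq d\leq cbk\leq ce^2$, a small $c$ makes $bk$ and $e$ larger than any prescribed constant. Put $p=\max\{1,\lfloor b/f_0\rfloor\}$ and $f=\lfloor e/p\rfloor$. Then
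\[
2p\leq b,\qquad \frac{b}{2f_0}\leq p\leq\frac e{f_0},\qquad f\geq4,\qquad fp\geq\frac e2 .
\]
Let $T=\left(\begin{smallmatrix}F\\G\end{smallmatrix}\right)$ be a standard complex Gaussian vector in the space of maps for which
\[
F(x)=\big(\Sigma_1(x)\,|\cdots|\,\Sigma_f(x)\,|\,0\big),\qquad \Sigma_i(x)=\Sigma_i(x)^{\mathsf T}\in\M{p},
\]
and $G(x)\in\M{(b-p)\times e}$ is unrestricted. For a unit vector $x$, the blocks are independent, $G(x)$ is Ginibre, and $\Sigma_i(x)$ has the law of $(\Gamma+\Gamma^{\mathsf T})/2$ with $\Gamma$ Ginibre. The non-zero part of $F(x)$ is thus distributed as an average of two (dependent) Ginibre matrices. By (G2), $\mathbb E\|T(x)\|\leq C\sqrt e$, with $C$ independent of $f_0$. For orthonormal $x,y$, the matrices $T(x)$ and $T(y)$ are independent.

The range of $F$ lies in $\C{p}\otimes\C{p}\otimes\C{f}$ and is fixed pointwise by the exchange of the first two factors. Hence $I_F(\rho)$ is minus the entropy of the third factor conditioned on the second. It is convex by concavity of the conditional entropy \cite{LR}. It remains to show that \eqref{eq:strict} holds with positive probability.

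\smallskip
\noindent\emph{Step 1: upper bounds.}
The norm $\|M\|_{(r)}=(\sum_{i\leq r}s_i(M)^2)^{1/2}$ is bounded by $\|M\|_2$ and by $\sqrt r\,\|M\|$. Apply (G1) on a $\frac12$-net of the unit sphere of $\C{d}$. For each fixed $r$, we find that with probability at least $0.9$,
\begin{equation}\label{eq:kyfan}
\|T(z)\|_{(r)}\leq C(\sqrt d+\sqrt{re})\,\|z\|\qquad\text{for all }z .
\end{equation}
Take $r=\min\{b,k\}$, so that $re\leq2bk$. Since $\rank T(z)\leq b$, this gives
\begin{equation}\label{eq:lip}
\|T(z)\|_{(k)}\leq C\sqrt{bk}\,\|z\|\qquad\text{for all }z .
\end{equation}

Next we bound the rank of $K_{F(x)}$. Fix a line $\mathbb Cx$ and a $j$-dimensional subspace $U\subseteq\C{p}$. Requiring $u^{\mathsf T}F(x)=0$ for all $u\in U$ imposes $f\big(jp-\binom j2\big)\geq fjp/2$ independent linear conditions on $F$. The pairs $(\mathbb Cx,U)$ form a manifold of dimension less than $d+jp$. If $j>8d/e$, then $fjp/2-jp\geq fjp/4\geq je/8>d$. By Lemma~\ref{lem:count}, almost surely $\rank K_{F(x)}\leq8d/e$ for all $x\neq0$. Using \eqref{eq:kyfan} with $r=\lfloor8d/e\rfloor$, we get with probability at least $0.9$
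\begin{equation}\label{eq:bob}
\|K_{F(x)}F(y)\|_2\leq C\sqrt d\qquad\text{for all unit vectors }x,y .
\end{equation}

\smallskip
\noindent\emph{Step 2: a lower bound for one pair.}
Fix orthonormal $x,y$, and put
\[
N=\begin{pmatrix}F(y)\\F(x)\end{pmatrix},\qquad
M=\begin{pmatrix}N\\G(x)\end{pmatrix},\qquad
\gamma(x,y)=\min_L\|ML\|_2=\Big(\sum_{i>b}s_i(M)^2\Big)^{1/2},
\]
where the minimum is over all orthogonal projections of rank $k=e-b$. We show that the median of $\gamma(x,y)$ is at least $3c_1\sqrt{bk}$.

For a unit vector $w\in\C{2p}$ we have $\mathbb E\|w^\dagger N\|^2=f(p+1)/2\geq e/4$. By (G1), $\mathbb E\|w^\dagger N\|\geq\sqrt e/3$ for large $e$, and then $\|w^\dagger N\|\geq\sqrt e/4$ except with probability $\exp(-e/144)$. With probability at least $0.99$ we have $\|M\|\leq C_0\sqrt e$, where $C_0\geq1$ is universal and independent of $f_0$. The unit sphere of $\C{2p}$ has a $1/(8C_0)$-net with at most $(24C_0)^{4e/f_0}$ points. Fix $f_0$ so that this number is at most $\exp(e/288)$. For large $e$ we conclude that, with probability at least $0.9$,
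\begin{equation}\label{eq:N}
s_{2p}(N)\geq\sqrt e/8\qquad\text{and}\qquad\|M\|\leq C_0\sqrt e .
\end{equation}

Multiply $M$ on the right by a unitary, depending only on $N$, that brings $N$ to the form $(N_0\,|\,0)$ with $N_0\in\M{2p}$. Then $G(x)$ becomes a Ginibre matrix $(G_1\,|\,G_2)$, where $G_2$ has size $(b-p)\times(b-2p+k)$. On the event \eqref{eq:N},
\begin{equation}\label{eq:elim}
\begin{pmatrix}\iden&0\\-G_1N_0^{-1}&\iden\end{pmatrix}
\begin{pmatrix}N_0&0\\G_1&G_2\end{pmatrix}
=\begin{pmatrix}N_0&0\\0&G_2\end{pmatrix},
\end{equation}
and the first factor has norm at most $1+8C_0$.

Put $l=\lceil\min\{p,k\}/2\rceil$ and $i=b-2p+l$. The shorter side of $G_2$ is at least $i$. Its longer side is $n=b-2p+\max\{p,k\}\leq e$, and for large $e$,
\[
n-i=\max\{p,k\}-l\geq\tfrac13\max\{p,k\}\geq\frac{e}{12f_0}.
\]
Apply (G2) with $\delta=1/(12f_0)$ to an $i\times n$ submatrix of $G_2$ or of its transpose. This gives $s_i(G_2)\geq c_2\sqrt e$ with probability at least $0.99$. Since $2p+i=b+l$, \eqref{eq:N} and \eqref{eq:elim} give $s_{b+l}(M)\geq c_3\sqrt e$ with probability greater than $1/2$. On this event $\gamma(x,y)^2\geq c_3^2\,le\geq c_3^2\,bk/(4f_0)$, which proves the bound on the median.

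\smallskip
\noindent\emph{Step 3: all pairs.}
The function $\gamma(x,y)$ is $1$-Lipschitz in the Gaussian vector $T$. By (G1), it is at least $2c_1\sqrt{bk}$ except with probability $\exp(-c_1^2bk)$. On the event \eqref{eq:lip},
\[
|\gamma(x,y)-\gamma(x',y')|\leq C\sqrt{bk}\,\big(\|x-x'\|+\|y-y'\|\big).
\]
Take a net of the set of orthonormal pairs with a small constant mesh, so that the right hand side is at most $c_1\sqrt{bk}$ for the nearest point of the net. By (G3), it needs at most $\exp(Cd)$ points. Since $2\leq d\leq cbk$, for small $c$ the bound $2c_1\sqrt{bk}$ holds on the whole net with probability at least $0.9$.

With probability at least $0.7$, we therefore have both \eqref{eq:bob} and $\gamma(x,y)\geq c_1\sqrt{bk}$ for all orthonormal $x,y$. If $L$ has rank $k$ and $T(x)L=0$, then for small $c$,
\[
\|F(y)L\|_2=\|ML\|_2\geq c_1\sqrt{bk}>C\sqrt d\geq\|K_{F(x)}F(y)\|_2 .
\]
This is \eqref{eq:strict}.
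\end{proof}

\subsection{Environment equal to the output}

\begin{proof}[Proof of Theorem~\ref{thm:converse}(b)]
Here $e=b$ and $2d\leq b+2$. We first show that almost every $T$ has the following property. There are no linearly independent $x,y\in\C{d}$, non-zero $v,w\in\C{b}$ and $m\in\{1,\dots,b\}$ such that
\begin{equation}\label{eq:bad}
w_i=0\ \ (i>m),\qquad w^{\mathsf T}T(x)=0,\qquad T(x)v=0,\qquad (T(y)v)_i=0\ \ (i<m).
\end{equation}
For fixed $m$, these requirements depend only on the flag $\mathbb Cx\subset\spn\{x,y\}$ and the lines $\mathbb Cv$ and $\mathbb Cw$. These data form a manifold of dimension $(2d-3)+(b-1)+(m-1)$. They impose $(2b-1)+(m-1)$ independent linear conditions on $T$, which exceeds that dimension by $b+3-2d\geq1$. So Lemma~\ref{lem:count} applies.

Fix such a $T$ whose first row $T_1:\C{d}\to\C{b}$ is injective, which is possible since $d\leq b$. After composing with an invertible map of $\C{d}$, we may assume that $\|T\|<1$ and $\|T_1(x)\|^2=\kappa\|x\|^2$ for some $\kappa\in(0,1)$. Put
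\[
D_\epsilon=\diag(1,\epsilon,\dots,\epsilon^{b-1}).
\]
As in Lemma~\ref{lem:stable}, it suffices to prove that $I_{D_\epsilon T'}\leq0$ for all $(T',\epsilon)$ near $(T,0)$ with $\epsilon>0$.

Suppose not. Then there is a sequence $(T',\epsilon)\to(T,0)$ with $\epsilon>0$, together with states $\rho$ such that $I_{D_\epsilon T'}(\rho)>0$. We suppress the index of the sequence and pass to subsequences freely. Since $I_{D_0T}(\rho)=-\kappa S(\rho)$, the states $\rho$ approach the set of pure states. So $\rho$ is a multiple of $xx^\dagger+s\sigma$ with $\sigma x=0$, $s>0$ and $s\to0$. We apply Lemma~\ref{lem:entropy} with $A=D_\epsilon T'(x)$, and reach a contradiction by showing that the integral in \eqref{eq:entropy} tends to $-\infty$.

The rows of $A$ after the first have total norm at most $\epsilon$. Hence $s_1(A)^2\to\kappa$ and $s_2(A)\leq\epsilon$. The top left singular vector of $A$ is within $O(\epsilon)$ of the first coordinate axis, so $\Tr P_{\kappa/2}\mathcal B_{D_\epsilon T'}(\sigma)=O(\epsilon^2)$. In particular, $\Delta(\tau)\leq O(\epsilon^2)$ for all $\tau\leq\kappa/2$. We split the integral into four parts.

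\begin{itemize}
\item The interval $[\kappa/2,1]$ contributes $O(1)$.

\item On $[\epsilon^2,\kappa/2]$, the projection $P_\tau^c$ removes only the top right singular vector of $A$, whose direction approaches that of $T_1(x)^\dagger$. Since $T_1(y)\perp T_1(x)$ for $y\perp x$, we have $\Delta(\tau)\to-\kappa$ uniformly on this interval. Its contribution is
\[
(-\kappa+o(1))\ln\frac{\kappa/2+s}{\epsilon^2+s}\longrightarrow-\infty .
\]

\item The interval $[\epsilon^{2b},\epsilon^2]$ contributes at most $O(\epsilon^2\ln(1/\epsilon))$.

\item On $[0,\epsilon^{2b}]$ we claim that $\Delta\leq0$ far enough along the sequence.
\end{itemize}

Only the last claim needs a proof. Suppose that along a subsequence $\Delta(\tau)>0$ for some $\tau\leq\epsilon^{2b}$. Since $A$ is square, $P_\tau$ and $P_\tau^c$ have the same rank. Expanding $\sigma$ and the two projections in orthonormal bases, we find unit vectors $y\perp x$, $u\in\range P_\tau$ and $v\in\range P_\tau^c$ with
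\begin{equation}\label{eq:uv}
\|D_\epsilon T'(y)v\|<\|u^\dagger D_\epsilon T'(y)\|\leq\|D_\epsilon u\| .
\end{equation}
Put $w=D_\epsilon\bar u/\|D_\epsilon u\|$. We have $\|u^\dagger A\|\leq\epsilon^b$, $\|Av\|\leq\epsilon^b$ and $D_\epsilon\geq\epsilon^{b-1}\iden$. Therefore
\[
\|w^{\mathsf T}T'(x)\|\leq\epsilon\qquad\text{and}\qquad\|T'(x)v\|\leq\epsilon .
\]
Pass to a subsequence on which $x,y,v,w$ converge, and let $m$ be the last index at which the limit of $w$ is non-zero. From $|w_m|\leq\epsilon^{m-1}/\|D_\epsilon u\|$ we get $\|D_\epsilon u\|=O(\epsilon^{m-1})$. Then \eqref{eq:uv} gives $(T'(y)v)_i=O(\epsilon^{m-i})\to0$ for $i<m$. The limits of $x,y,v,w$ satisfy \eqref{eq:bad}, which contradicts the choice of $T$.
\end{proof}

\subsection{Qubit input or output}

For $d=b=e=2$, the following statement is contained in the work of Wolf and P\'erez-Garc\'ia \cite{WPG}. The proof below uses the Gram matrix criterion for transforming one family of pure states into another \cite{CJW}.

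\begin{proof}[Proof of Theorem~\ref{thm:converse}(c)]
Put $n=\max\{d,b\}\leq e$. The $e$ columns of $T$ are elements of $(\C{d})^*\otimes\C{b}\cong\C{2}\otimes\C{n}$. Almost every $n$-dimensional subspace of this space has the form $\{\ket0\otimes z+\ket1\otimes Xz:z\in\C{n}\}$ with $X$ diagonalizable, and so is spanned by product vectors. Apply this to every set of $n$ columns. For almost every $T$, the span of all the columns then has a basis of product vectors $\ell_i\otimes u_i$. Thus
\[
T(x)=\sum_i\ell_i(x)\,u_i\otimes v_i ,
\]
where the $u_i\in\C{b}$ are non-zero and the $v_i\in\C{e}$ are linearly independent.

For invertible $g\in\M{b}$ and $h\in\M{e}$, consider the Hermitian matrix
\[
W_{ij}=\frac{\langle hv_i,hv_j\rangle}{\langle gu_i,gu_j\rangle}.
\]
No denominator vanishes for almost every $g$, and $W$ is then diagonal and positive definite if the $hv_i$ are orthonormal. So $W$ is defined and positive definite on a non-empty open set of pairs $(g,h)$. For such a pair, write $W_{ij}=\langle f_i,f_j\rangle$. Then $hv_i\mapsto gu_i\otimes f_i$ is an isometry on the span of the $hv_i$. Applied to the environment, it turns $(g\otimes h)T(x)$ into $\sum_i\ell_i(x)\,gu_i\otimes gu_i\otimes f_i$, which is symmetric in its first two factors. Hence the environment can simulate the output, and $\Phi_{(g\otimes h)T}$ is anti-degradable.

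Suppose that the maps defining anti-degradable channels formed a null set. By Fubini's theorem, for almost every $T$ the map $(g\otimes h)T$ would then avoid this set for almost every $(g,h)$. This contradicts the previous paragraph.
\end{proof}

\end{document}
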